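# The Worth of a Memoryless Channel Beside a Finite-State Channel with Feedback and State Known at the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a discrete memoryless channel (DMC) without state adds to the capacity of a strongly connected finite-state channel (FSC), when the encoder knows the state causally and has feedback from both channels. It can add more than its own capacity. When the channels are used alternately, the supremum of the increase over all such FSCs equals the one-shot cost of simulating the DMC exactly. For a binary symmetric channel with crossover probability $p\le1/2$, this is $1-2p$ rather than $1-H(p)$. For alternating use we also derive a single-letter formula for the largest effect of exchanging one DMC for another, and a directed-information formula for the largest excess that a given FSC can gain. For parallel use we determine the supremum over FSCs through computable bounds that converge to it. Under either timing, the capacities add for every such FSC if and only if the simulation cost of the DMC equals its capacity.

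**Index Terms.** Additivity, channel simulation, channels with feedback, finite-state channel, look-ahead.

## I. Introduction

Shannon showed that the capacities of two discrete memoryless channels (DMCs) used in parallel add, and that feedback leaves them unchanged [1]. In a network of independent point-to-point DMCs, each link may even be replaced by a noiseless link of equal capacity [2]. In these settings, a DMC is worth exactly its capacity.

Shemuel, Sabag and Permuter [3] characterized the feedback capacity of strongly connected finite-state channels (FSCs) with causal state information (SI) at the encoder. Their model includes i.i.d. states known with a finite look-ahead (LA) [4], which lies between the causal problem of Shannon [5] and the noncausal problem of Gel'fand and Pinsker (GP) [6]. For the i.i.d. $ZS$-channel with a single LA they found a policy whose input depends on the next state and ignores the current one. Gorle, Ho and Weissman [7] proved that its rate is optimal and cannot be attained without feedback. They also explained the gain: the encoder sends the next state through the noisy channel, and then adapts to what was received.

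That noisy transmission could equally be made over a separate channel. This suggests a question that we have not found in the literature: *how much is an ordinary DMC worth when it is placed beside an FSC with feedback and causal SI?*

We show that its worth depends on the FSC, and we find the extreme values. For alternating use, the infimum is the capacity of the DMC and the supremum is its one-shot simulation cost. Their ratio and their difference are both unbounded. The supremum is a special case of a single-letter formula comparing any two DMCs. For parallel use, we bracket the supremum by converging finite-letter bounds. We then fix the FSC and optimize the DMC. For i.i.d. states, a suitable parallel DMC makes a single LA almost as good as noncausal SI.

The simulation cost was studied in [8]–[10] as the rate needed to imitate a channel. Here it is a rate that the channel supplies. Two channels that both have states are known to be superadditive under causal SI, since many parallel copies approach the GP capacity [9, Sec. V]. Our second channel has no state. With causal i.i.d. states, alternating use is an instance of in-block memory [11].

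Besides the mechanism of [3], [7], the proofs borrow two ideas. One is to let a physical channel act as a test channel, as in uncoded transmission [12]. The other is to turn an obstruction to simulation into a payoff function, as in the comparison of experiments and channels [13], [14].

Section II gives the setup and Section III the main results. Section IV provides two tools, and Section V treats examples. Section VI contains the main proofs, and Section VII concludes.

## II. The Communication Setup and Preliminaries

### A. Notation

All alphabets are finite and logarithms are to base 2. We write $X_i^j=(X_i,\dots,X_j)$ and $X^n=X_1^n$. For $p\in[0,1]$, $H(p)$ is the binary entropy and $\bar p=1-p$. The directed information is $I(U^n\to Y^n)=\sum_i I(U^i;Y_i|Y^{i-1})$. When letters are added, their alphabet is identified with a cyclic group.

### B. The Setting

Let $W(y,s^+|x,s)$ be an FSC. *Every FSC in this paper is strongly connected*: each state can be reached from each other state with positive probability under some inputs. Let $V(b|a)$ be a DMC with alphabets $\mathcal A,\mathcal B$, called the *side channel*.

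In *alternating use*, denoted $V\triangleright W$, round $i$ consists of
$$
\begin{aligned}
A_i&=a_i(M,S_0^{i-1},B^{i-1},Y^{i-1}), & B_i&\sim V(\cdot|A_i),\\
X_i&=x_i(M,S_0^{i-1},B^{i},Y^{i-1}), & (Y_i,S_i)&\sim W(\cdot,\cdot|X_i,S_{i-1}).
\end{aligned}
$$
Each output has the stated law given everything generated before it. In *parallel use*, denoted $V\times W$, the input $X_i$ may not depend on $B_i$. This is the setting of [3] applied to the product channel.

The message $M$ is uniform and independent of $S_0$, and the decoder observes only $(B^n,Y^n)$. The capacity $C(\cdot)$ is measured in bits per round, with vanishing average error probability. Thus $C(W)$ is the quantity $C_{\text{fb-csi}}$ of [3], and $C(V)$ is the Shannon capacity. Separate coding and the definitions give
$$
C(W)+C(V)\le C(V\times W)\le C(V\triangleright W). \tag{1}
$$

### C. One-Shot Simulation

Let $\tilde V$ be a second DMC. A *rule* is a pair $t=(\phi,\psi)$ of maps $\phi:\mathcal A\to\tilde{\mathcal A}$ and $\psi:\mathcal A\times\tilde{\mathcal B}\to\mathcal B$. A distribution $P$ on $\mathcal A$ and a distribution $\lambda$ on rules induce
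$$
P(a,t,\tilde b,b)=P(a)\,\lambda(t)\,\tilde V(\tilde b|\phi(a))\,\mathbb 1\{b=\psi(a,\tilde b)\}.
$$
We call $\lambda$ *exact* if the resulting channel from $a$ to $b$ equals $V$ for every $a$. Exact distributions exist, because $V$ is a mixture of deterministic channels. Define
$$
F(P,\lambda)=H(B|T,\tilde B)-I(T;\tilde B),\qquad
\Gamma(V,\tilde V)=\max_P\min_{\lambda\text{ exact}}F(P,\lambda). \tag{2}
$$
Since $F=H(B,\tilde B|T)-H(\tilde B)$, it is convex in $\lambda$.

If $\tilde V$ is trivial (one input and one output), a rule is a map $t:\mathcal A\to\mathcal B$. Then (2) becomes the *simulation cost*
$$
K(V)=\max_P\min_{\lambda\text{ exact}}H(T(A)\mid T). \tag{3}
$$

We use two results of Li and El Gamal [9, Thm. 1 and Prop. 1]. For each $P$, the minimum in (3) is at most $I(A;B)+\log(I(A;B)+1)+4$, and at least
$$
-\sum_b\int_0^1 w_b(u)\log w_b(u)\,du,\qquad w_b(u)=P\{a:V(b|a)\ge u\}. \tag{4}
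$$

### D. Simulation with a One-Step Preview

For parallel use, the simulator may see how the next input will depend on the current output. Let $\sigma_1,\dots,\sigma_N$ be *tables*, that is, maps $\mathcal B\to\mathcal A$, with $\sigma_1$ constant. A *responder* is a map $t:\sigma^N\mapsto b^N$ in which $b_j$ depends only on $\sigma^{\min(j+1,N)}$. A distribution $\lambda$ on responders is exact if
$$
\lambda\{t:t(\sigma^N)=b^N\}=\prod_{j=1}^N V(b_j|\sigma_j(b_{j-1}))\quad\text{for all }\sigma^N,b^N. \tag{5}
$$
The tables are drawn from $P(\sigma^N\|b^{N-2})=\prod_jP(\sigma_j|\sigma^{j-1},b^{j-2})$. The joint distribution is $\lambda(t)P(\sigma^N\|b^{N-2})\mathbb 1\{t(\sigma^N)=b^N\}$. Define
$$
K_N(V)=\max_{P(\sigma^N\|b^{N-2})}\ \min_{\lambda\text{ exact}}H(B^N|T). \tag{6}
$$
Both domains are polytopes, and the objective is concave in $P$ and linear in $\lambda$. The maximum and minimum may therefore be exchanged. Note that $K_1=K$.

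## III. Main Results

The first theorem compares two side channels.

**Theorem 1.** For any DMCs $V$ and $\tilde V$,
$$
\sup_W\big[C(V\triangleright W)-C(\tilde V\triangleright W)\big]=\Gamma(V,\tilde V),
$$
where the supremum is over strongly connected FSCs.

**Corollary 1.** Over strongly connected FSCs, the increase $C(V\triangleright W)-C(W)$ has infimum $C(V)$ and supremum $K(V)$. Moreover,
$$
K(V)\le C(V)+\log(C(V)+1)+4. \tag{7}
$$
If $V$ has binary input, then $K(V)=\frac12\sum_b|V(b|0)-V(b|1)|$.

Section V-C shows that (7) is tight up to an additive constant. The next theorem treats parallel use.

**Theorem 2.** Let $\Omega(V)=\sup_W[C(V\times W)-C(W)]$, over strongly connected FSCs. Then
$$
\frac{K_N(V)+C(V)}{N+1}\le\Omega(V)\le\frac{K_N(V)}{N},\qquad N=1,2,\dots
$$
The bounds differ by at most $\log|\mathcal B|/(N+1)$, so $\Omega(V)=\lim_N K_N(V)/N$.

**Corollary 2.** For a DMC $V$, the following are equivalent:

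1. $C(V\times W)=C(V)+C(W)$ for every strongly connected $W$.
2. $C(V\triangleright W)=C(V)+C(W)$ for every strongly connected $W$.
3. $K(V)=C(V)$.

For binary input, they hold if and only if $V$ is an erasure channel, meaning that each output is either equally likely under both inputs or impossible under one of them.

We now fix the FSC. Let $\mathcal U$ be the set of all strategies $u:\mathcal S\to\mathcal X$.

**Theorem 3.** For every strongly connected FSC,
$$
\sup_V\big[C(V\triangleright W)-C(V)\big]=\lim_{n\to\infty}\frac{C_n^*}{n},
$$
where the supremum is over DMCs and
$$
C_n^*=\max\Big[I(U^n\to Y^n)-\sum_{i=1}^nI(U_i;S^{i-1}|U^{i-1},Y^{i-1})\Big]. \tag{8}
$$
The maximum is over $s_0$ and joint distributions
$$
\prod_{i=1}^nP(u_i|u^{i-1},s^{i-1},y^{i-1})\,W(y_i,s_i|u_i(s_{i-1}),s_{i-1}). \tag{9}
$$

The formula for $C(W)$ in [3, Thm. 1] maximizes $I(U^n\to Y^n)$ over strategies chosen without seeing the states. In (8), the choice may depend on the states, at the price of a GP-type penalty.

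**Corollary 3.** Consider a DMC with i.i.d. states and GP capacity $C_{\mathrm{GP}}$. Let $W_l$ be the FSC whose state lists the current state and the next $l$ states. Then
$$
\sup_V[C(V\triangleright W_l)-C(V)]=C_{\mathrm{GP}}\quad(l\ge0),\qquad
\sup_V[C(V\times W_l)-C(V)]=C_{\mathrm{GP}}\quad(l\ge1).
$$

The theorems are proved in Section VI, and the corollaries in Appendices B and C.

## IV. Tools for Capacity Computation

### A. A Multi-Letter Expression

An *$n$-round scheme* consists of a fixed initial state, a finite-valued random variable $\Theta$ in place of $M$, and deterministic encoding functions. Any encoder randomness is included in $\Theta$. Let $J_n$ be the supremum of $I(\Theta;B^n,Y^n)$ over such schemes.

**Lemma 1.** There is a constant $c$, depending only on $W$, such that for every $V$ and either timing the capacity satisfies
$$
C=\lim_{n\to\infty}\frac{J_n}{n},\qquad C\ge\frac{J_n-c-1}{n+c}\quad\text{for all }n.
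$$

This is a variant of [3, Thm. 1]. Appendix A proves it, since we need $c$ to be independent of $V$.

**Remark 1.** The same proof applies without feedback. In that case $I(\Theta;B^n,Y^n)\le I(\Theta;Y^n)+I(A^n;B^n)$, so the capacities add. Feedback is therefore necessary for any excess over $C(V)$.

### B. Converting a Payoff into Rate

A *packet with bonus $\beta$* is a word $D\in\{0,1\}^L$ that is delivered with probability $\frac12+\frac\beta L$ and erased otherwise. We denote the result by $\hat D$. The bonus may be random, with $|\beta|\le\rho\le L/2$. Put $\eta_L=1-H(\frac12+\frac\rho L)$, which tends to zero as $L\to\infty$ for fixed $\rho$.

**Lemma 2.** Let $G,O$ be random variables such that the delivery probability given $(G,O,D,\beta)$ is $\frac12+\frac\beta L$. Then
$$
I(G;\hat D|O)\le L/2+\mathbb E\beta+\eta_L.
$$
If $D$ is uniform and independent of $\beta$, then $I(D;\hat D)=L/2+\mathbb E\beta$.

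*Proof.* Let $E$ indicate delivery. Then $I(G;E|O)\le1-H(E|G,O,\beta)\le\eta_L$, and $I(G;\hat D|O,E)\le L\Pr(E=1)=L/2+\mathbb E\beta$. In the second claim $E$ is independent of $D$, so $I(D;\hat D)=L\Pr(E=1)$. ∎

## V. Examples

Let $V_p$ be the binary symmetric channel (BSC) with crossover probability $p\le\frac12$.

### A. The i.i.d. $ZS$-Channel

The states are independent fair bits. The output equals the input or the current state, each with probability $\frac12$. It is known that $C(W_0)=1-H(\frac14)$ and $C(W_1)=\frac12(1-H(\frac18))$ [3], [7, Thm. 1].

**Theorem 4.** For the i.i.d. $ZS$-channel,
$$
C(V_p\triangleright W_0)=\max\{2-H(p)-H(\tfrac14),\ 1-H(\tfrac p2)\}. \tag{10}
$$
For $p^*=1-1/\sqrt2$ and every $l\ge1$,
$$
C(V_{p^*}\times W_l)=1-H(p^*/2)=C(V_{p^*})+C_{\mathrm{GP}}. \tag{11}
$$

With a single LA, two channels of capacities about $0.1276$ and $0.2282$ thus have parallel capacity about $0.3991$, and further LA adds nothing. In (10) with $p=\frac12-\delta$, the BSC adds $\frac{\log3}{2}\delta+O(\delta^2)$ bits, although its capacity is $O(\delta^2)$.

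*Proof.* The first term in (10) is achieved by separate coding. For the second we adapt the two-use scheme of [7]. To convey a bit $Z$ with a state $S$, send $A=S\oplus Z$ and then $X=B\oplus Z$. Since $X\ne S$ with probability $p$, the bit $B\oplus Y=Z\oplus X\oplus Y$ is the output of a BSC$(p/2)$ with input $Z$. For $l\ge1$, the symbol $A$ can be sent one round early, so parallel use achieves the same rate.

For the converses, let $G$ be independent of the coin that selects the output. If $\Pr(S=1|G=g)=\theta$, then $\Pr(Y=1|G=g)\in[\frac\theta2,\frac{1+\theta}2]$. Hence
$$
H(Y|G=g)\ge H\big(\tfrac12\min(\theta,\bar\theta)\big). \tag{12}
$$

Consider a round $i\ge2$ of $V_p\triangleright W_0$, and condition on $\Theta$ and on everything that precedes the current state $S$. If $A$ is then constant, (12) gives $H(B,Y)\ge H(p)+H(\frac14)$. Otherwise $A$ is $S$ or $S\oplus1$, and (12) gives $H(B,Y)\ge1+H(\frac p2)$. Subtracting from 2 bits and applying Lemma 1 proves (10).

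By (12), every GP auxiliary satisfies
$$
I(U;Y)-I(U;S)\le H(S|U)-H(Y|U)\le\max_{\theta\le1/2}[H(\theta)-H(\theta/2)].
$$
The derivative of the last expression has the sign of $2\theta^2-4\theta+1$, so the maximum is at $p^*$. Corollary 3 now gives $C(V_{p^*}\times W_l)\le C(V_{p^*})+C_{\mathrm{GP}}\le1-H(p^*/2)$, which matches the scheme. ∎

### B. Comparing Binary Side Channels

By Corollary 1, a binary erasure channel with erasure probability $\epsilon$ always adds $1-\epsilon$. In alternating use, it is at least as good as $V_p$ for every FSC if and only if $\epsilon\le2p$. The reverse holds if and only if $\epsilon\ge H(p)$. Two BSCs are compared as follows.

**Theorem 5.** For $0<p<\frac12$ and $0\le q\le\frac12$, we have $\Gamma(V_q,V_p)=\ell(q)$, where $\ell$ is piecewise linear with nodes $(0,H(p))$, $(p,0)$ and $(\frac12,H(p)-1)$.

*Proof.* Since $F$ is convex in $\lambda$, the upper bound need only be checked at the nodes:

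- For $q=0$, let $\phi$ be a fair random constant and $\psi=a$.
- For $q=p$, let $\phi=a$ and $\psi=\tilde b$.
- For $q=\frac12$, let $\phi$ and $\psi$ be independent fair constants.

These give $F\le H(p)$, $F=0$ and $F=H(p)-1$, respectively, for every $P$.

For the lower bound, take $P$ uniform and extend $\ell$ as a constant on $[\frac12,1]$. The function $\ell$ is nonincreasing, and it is convex because $H(p)\ge2p$. Fix a rule. Let $e=\Pr(B\ne A)$, and let $w$ be the probability that $\psi(\cdot,\tilde B)$ is nonconstant.

If $\phi$ is constant, then $e\ge\bar w/2$ and $H(B,\tilde B)-1=H(p)-\bar w\ge\ell(\bar w/2)$. Otherwise $e\ge\bar wp$ and $H(B,\tilde B)-1=wH(p)=\ell(\bar wp)$. In both cases $H(B,\tilde B)-1\ge\ell(e)$. An exact $\lambda$ has $\mathbb Ee=q$, so Jensen's inequality gives $F\ge H(B,\tilde B|T)-1\ge\ell(q)$. ∎

**Remark 2.** The two timings have different suprema: $\Omega(V_p)\le K_2(V_p)/2<1-2p$ for $0<p<\frac12$.

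To see this, note that for $N=2$ exactness means that the errors $(b_1\oplus\sigma_1,\ b_2\oplus\sigma_2(b_1))$ are independent Bernoulli$(p)$ bits for each of the eight values of $(\sigma_1,\sigma_2)$. The eight relabelings $(b_1,b_2)\mapsto(b_1\oplus c,\,b_2\oplus c_{b_1})$, applied also to the tables so as to preserve the errors, act transitively on these values. Conjugate a responder by a uniformly random relabeling. For all tables, its error law is then the one it has under uniform tables. By concavity, its cost is at most its output entropy under uniform tables.

The responders $(0,0)$, $(\sigma_1,0)$, $(0,\sigma_2(0))$ and $(\sigma_1,\sigma_2(\sigma_1))$ have entropies $0,1,1,2$. With $\tau=1-2p$, their mixture with weights $\bar\tau^2,\tau\bar\tau,\tau\bar\tau,\tau^2$ is exact and costs at most $2\tau$. Now take $b_2=0$, and $b_1=1$ exactly when $\sigma_1=1$ or $(\sigma_2(0),\sigma_2(1))=(1,0)$. Its errors are $00,01,10$ with probabilities $\frac12,\frac38,\frac18$, as for a $3:1$ mixture of the second and third responders. Its entropy is only $H(\frac38)<1$, so substituting it lowers the cost.

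### C. An Unbounded Excess

Let $\mathcal A=\mathcal B=\{0,1\}^k$. The channel draws $J$ uniformly from $\{0,\dots,k\}$, keeps the first $J$ input bits, and replaces the others by fair bits. For uniform $P$, the function $w_b$ in (4) equals $2^{-j}$ on an interval of length $2^{j-k}/(k+1)$, for $j=0,\dots,k$. Hence $K(V)\ge k/2$.

The noise $Z=A\oplus B$ is independent of $A$, so
$$
C(V)=k-H(Z)=k/2-\log(k+1)+H(J|Z).
$$
The number of leading zeros of $Z$ exceeds $J$ by a nonnegative integer of mean at most 1, so $H(J|Z)\le2$. Therefore
$$
K(V)-C(V)\ge\log(k+1)-2\ge\log(C(V)+1)-2.
$$
By Theorem 2 with $N=1$, the excess is also unbounded in parallel use.

### D. Unifilar FSCs

If $s_i$ is a function of $(s_{i-1},x_i,y_i)$, then $(s_0,U^{i-1},Y^{i-1})$ determines $S^{i-1}$. The penalty in (8) vanishes, and $U_i$ can be generated from $Y^{i-1}$ and an independent variable $\Theta$. Then $I(U^n\to Y^n)=I(\Theta;Y^n)$, so $C_n^*\le J_n(W)$. By Theorem 3 and (1), every DMC adds exactly its capacity to a strongly connected unifilar FSC, such as the trapdoor or Ising channel.

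## VI. Proofs of the Main Results

### A. Theorem 1: Proof of the Upper Bound

Fix an $n$-round scheme for $V\triangleright W$. We build a scheme for $\tilde V\triangleright W$ that runs the old encoder internally. When the old encoder produces $A_i$, the new one picks a rule $T_i=(\phi,\psi)$ and sends $\phi(A_i)$. It receives $\tilde B_i$, hands $B_i=\psi(A_i,\tilde B_i)$ to the old encoder, and sends the resulting $X_i$.

The rules come from random lists $\Lambda_1,\dots,\Lambda_n$, defined recursively. Put $G_i=(\Lambda^{i-1},\tilde B^{i-1},Y^{i-1})$. For each value $g$ of $G_i$, let $P_g$ be the conditional law of $A_i$, and let $\lambda_g$ be an exact minimizer of $F(P_g,\cdot)$. The list $\Lambda_i$ contains one rule drawn from $\lambda_g$ for each $g$, independently of $\Theta$, the other lists and the channel noise. Set $T_i=\Lambda_i(G_i)$.

Given $G_i=g$ and everything else generated so far, $T_i$ has law $\lambda_g$. By exactness, $B_i$ has conditional law $V(\cdot|A_i)$. Thus $(\Theta,B^n,Y^n)$ is distributed as in the old scheme. The new scheme uses $(\Theta,\Lambda^n)$ in place of $\Theta$, and
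$$
\begin{aligned}
I(\Theta,\Lambda^n;\tilde B^n,Y^n)
&=I(\Lambda^n;\tilde B^n,Y^n)+I(\Theta;\tilde B^n,Y^n|\Lambda^n)\\
&\overset{(a)}\ge\sum_iI(\Lambda_i;\tilde B_i|G_i)+I(\Theta;B^n,\tilde B^n,Y^n|\Lambda^n)-H(B^n|\Lambda^n,\tilde B^n,Y^n)\\
&\overset{(b)}\ge I(\Theta;B^n,Y^n)-\sum_i\big[H(B_i|T_i,\tilde B_i,G_i)-I(T_i;\tilde B_i|G_i)\big]\\
&\overset{(c)}\ge I(\Theta;B^n,Y^n)-n\Gamma(V,\tilde V),
\end{aligned}
$$
where

- (a) follows from the chain rule, after dropping nonnegative terms;
- (b) holds because $\Theta$ is independent of $\Lambda^n$, and $T_i$ is a function of $(\Lambda_i,G_i)$;
- (c) holds because $A_i$ and $T_i$ are independent given $G_i=g$, so each bracket is an average of values $F(P_g,\lambda_g)$.

Lemma 1 gives $C(V\triangleright W)\le C(\tilde V\triangleright W)+\Gamma(V,\tilde V)$. ∎

### B. Theorem 1: Proof of the Lower Bound

*The payoff.* Write $\Gamma=\Gamma(V,\tilde V)$ and fix $\epsilon>0$. The inner minimum in (2) is continuous in $P$, so it is at least $\Gamma-\epsilon$ for some $P$ of full support.

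For $r:\mathcal A\times\mathcal B\to\mathbb R$, let $\mathbb E_Vr$ and $\mathbb E_\lambda r$ be the means of $r(A,B)$ when $A\sim P$ and $B$ is produced by $V$ and by $\lambda$, respectively. The supremum over $r$ of $\mathbb E_Vr-\mathbb E_\lambda r$ is zero if $\lambda$ is exact, and infinite otherwise. The function $F(P,\lambda)+\mathbb E_Vr-\mathbb E_\lambda r$ is affine in $r$, and is convex and continuous in $\lambda$ on a simplex. By the minimax theorem [15], some $r$ satisfies
$$
\mathbb E_\lambda r-F(P,\lambda)\le\mathbb E_Vr-\Gamma+2\epsilon\quad\text{for every }\lambda,\text{ exact or not}. \tag{13}
$$

*The FSC.* The state in round $i$ is $S_{i-1}=(\Sigma_i,Z_i)\in\mathcal A\times\mathcal B$, consisting of a *challenge* and a *key*. The input is $X_i=(\hat B_i,D_i,Z_{i+1})$, consisting of an *answer* in $\mathcal B$, a packet and the next key. The output is
$$
Y_i=(\hat B_i+Z_i,\ \hat D_i),
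$$
where the packet has bonus $r(\Sigma_i,\hat B_i)$ and $L\ge2\max|r|$. The next challenge is drawn from $P$, independently of everything before it. Thus each key is committed before its challenge is seen.

Every state is reachable in one step, so this FSC $W$ is strongly connected. Put $\kappa=\log|\mathcal B|+L/2$.

*Achievability with $V$.* Let $\Theta$ consist of independent uniform keys and packets. Send $A_i=\Sigma_i$ and answer $\hat B_i=B_i$. The decoder recovers $Z_i$ from $B_i$ and $B_i+Z_i$. By Lemma 2 and the independence of the components of $\Theta$, each round after the first contributes at least $\kappa+\mathbb E_Vr$. Hence
$$
C(V\triangleright W)\ge\kappa+\mathbb E_Vr. \tag{14}
$$

*Converse with $\tilde V$.* Fix any scheme, and for $i\ge2$ put $G_i=(\Theta,\Sigma^{i-1},\tilde B^{i-1},Y^{i-1})$. This variable is independent of $\Sigma_i$ and determines $Z^i$. It also determines a rule $T_i=(\phi,\psi)$ such that the side input is $\phi(\Sigma_i)$ and $\hat B_i=\psi(\Sigma_i,\tilde B_i)$. Let $\lambda_i$ be the law of $T_i$. Then
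$$
\begin{aligned}
I(\Theta;\tilde B_i,Y_i|\tilde B^{i-1},Y^{i-1})
&\le I(G_i;\tilde B_i)+I(G_i;\hat B_i+Z_i|\tilde B_i)+I(G_i;\hat D_i|\tilde B_i,\hat B_i+Z_i)\\
&\overset{(a)}\le I(G_i;\tilde B_i)-H(\hat B_i|G_i,\tilde B_i)+\kappa+\mathbb E_{\lambda_i}r+\eta_L\\
&\overset{(b)}=\kappa+\mathbb E_{\lambda_i}r-F(P,\lambda_i)+\eta_L\\
&\overset{(c)}\le\kappa+\mathbb E_Vr-\Gamma+2\epsilon+\eta_L,
\end{aligned}
$$
where

- (a) uses Lemma 2 and the fact that $G_i$ determines $Z_i$;
- (b) holds because the law of $(\Sigma_i,\tilde B_i,\hat B_i)$ given $G_i$ depends only on $T_i$;
- (c) is (13).

By Lemma 1 and (14), $C(V\triangleright W)-C(\tilde V\triangleright W)\ge\Gamma-2\epsilon-\eta_L$. Let $L\to\infty$ and then $\epsilon\to0$. ∎

### C. Proof of Theorem 2

*Upper bound.* Exchange the maximum and minimum in (6) to obtain one exact $\lambda$ with $H(B^N|T)\le K_N$ for every $P$. Fix a scheme for $V\times W$ with $n=kN$ rounds. We run it over $W$ alone, using independent responders $T_1,\dots,T_k\sim\lambda$, one for each block of $N$ rounds.

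Number the rounds of a block $1,\dots,N$, and let $\Sigma_1=A_1$. At the start of round $j\ge2$, the new encoder knows everything the old one needs except $B_{j-1}$. It computes the table $\Sigma_j$ that lists $A_j$ for each value of $B_{j-1}$. It then obtains $B_{j-1}$ from the responder and sends $X_j$. It obtains $B_N$ after round $N$. This is possible because $X_j$ does not depend on $B_j$.

Given $\Theta$ and the earlier blocks, a trajectory of the block has probability
$$
\lambda\{t:t(\sigma^N)=b^N\}\prod_jW(y_j,s_j|x_j,s_{j-1}).
$$
By (5), this is its probability in the old scheme.

The table $\Sigma_j$ is computed before $B_{j-1}$ is produced, and the responder affects it only through $B^{j-2}$. Averaging over $\Theta$, the earlier blocks and the noise of $W$ therefore gives a kernel $P(\sigma^N\|b^{N-2})$ that does not depend on the responder. Hence $H(B^n|T^k)\le kK_N$. Since $T^k$ is independent of $\Theta$,
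$$
I(\Theta;B^n,Y^n)\le I(\Theta;Y^n|T^k)+H(B^n|T^k)\le J_n(W)+kK_N.
$$
Lemma 1 gives $\Omega(V)\le K_N/N$.

*Lower bound.* Choose a strictly positive $P(\sigma^N\|b^{N-2})$ that is within $\epsilon$ of optimal in (6). The argument for (13) gives a function $r(\sigma^N,b^N)$ with
$$
\mathbb E_\lambda r-H(B^N|T)\le\mathbb E_Vr-K_N+2\epsilon \tag{15}
$$
for every distribution $\lambda$ on responders. Here $\mathbb E_V$ is the mean under any exact distribution.

We construct an FSC with period $N+1$. In slot $j$, its state consists of $j$, keys $Z^N\in\mathcal B^N$, tables $\Sigma^{\min(j,N)}$ and earlier answers $\hat B^{j-2}$. It operates as follows:

1. In slot 1 the output is constant. In slot $j\ge2$ the encoder supplies $\hat B_{j-1}$, and the channel outputs $\hat B_{j-1}+Z_{j-1}$.
2. On entering slot $j\le N$, the channel draws $\Sigma_j\sim P(\cdot|\Sigma^{j-1},\hat B^{j-2})$.
3. In slot $N+1$ the encoder also supplies the next period's keys and a packet with bonus $r(\Sigma^N,\hat B^N)$. The output includes $\hat D$.

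This FSC is strongly connected because $P$ is strictly positive. Put $\kappa=N\log|\mathcal B|+L/2$. The first period and any incomplete period contribute a bounded amount to $J_n$, and we ignore them.

With $V$ in parallel, use uniform keys and packets. Send $A_j=\Sigma_j(B_{j-1})$ in slot $j\le N$, and answer $\hat B_j=B_j$ in slot $j+1$. In slot $N+1$, send over $V$ an independent symbol with a capacity-achieving law. As in (14),
$$
(N+1)\,C(V\times W)\ge\kappa+\mathbb E_Vr+C(V).
$$

Without $V$, let $G$ contain $\Theta$ and everything generated before the first table of the period. It determines the keys and a responder $T$ with $\hat B^N=T(\Sigma^N)$. Let $\lambda$ be the law of $T$. By Lemma 2, the period contributes at most
$$
I(G;\hat B^N+Z^N,\hat D)\le\kappa-H(\hat B^N|T)+\mathbb E_\lambda r+\eta_L.
$$
With (15), this gives $(N+1)C(W)\le\kappa+\mathbb E_Vr-K_N+2\epsilon+\eta_L$. Subtract, and let $L\to\infty$ and then $\epsilon\to0$.

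The bound on the gap follows from $K_N\le N\log|\mathcal B|$. ∎

### D. Theorem 3: Proof of Converse

Let $\Phi$ denote the objective in (8). Expanding $H(U^n,Y^n)$ and $H(U^n,S^n,Y^n)$ by the chain rule under (9) gives
$$
\Phi=\sum_iH(U_i|U^{i-1},S^{i-1},Y^{i-1})-H(U^n|Y^n), \tag{16}
$$
$$
\Phi=H(Y^n)+H(S^n|U^n,Y^n)-\sum_iH(Y_i,S_i|X_i,S_{i-1}). \tag{17}
$$

Fix a scheme for $V\triangleright W$. As in [3], we first remove its dependence on past states. Replace its encoder by one that draws from the induced conditional laws $P(a_i|\theta,b^{i-1},y^{i-1},s_{i-1})$ and $P(x_i|\theta,b^i,y^{i-1},s_{i-1})$. By induction, the laws of $(\Theta,B^i,Y^{i-1},S_{i-1})$ and $(\Theta,B^i,Y^i,S_i)$ are unchanged.

Make these finitely many random choices in advance and append them to $\Theta$. This cannot decrease $I(\Theta;B^n,Y^n)$. We may thus assume that $X_i=U_i(S_{i-1})$, where the strategy $U_i$ is a function of $(\Theta,B^i,Y^{i-1})$. The law of $(U^n,S^n,Y^n)$ has the form (9), and
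$$
\begin{aligned}
I(\Theta;B^n,Y^n)&=H(B^n,Y^n)-H(B^n,Y^n,S^n|\Theta)+H(S^n|\Theta,B^n,Y^n)\\
&\overset{(a)}=H(B^n,Y^n)-\sum_i\big[H(B_i|A_i)+H(Y_i,S_i|X_i,S_{i-1})\big]+H(S^n|\Theta,B^n,Y^n)\\
&\overset{(b)}\le\sum_iI(A_i;B_i)+\Phi\ \le\ nC(V)+C_n^*,
\end{aligned}
$$
where

- (a) follows from the chain rule and the channel laws, since the encoder is deterministic;
- (b) uses subadditivity of entropy, (17), and the fact that $(\Theta,B^n,Y^n)$ determines $U^n$.

Therefore $C(V\triangleright W)-C(V)\le\liminf_n C_n^*/n$. ∎

### E. Theorem 3: Proof of Achievability

Fix $n$ and a maximizer in (8). Let $\Pi$ be the finite set of distributions on $\mathcal U$ that occur as $P(\cdot|u^{i-1},s^{i-1},y^{i-1})$. Take $L\ge2\log|\mathcal U|$.

Define a DMC $V$ with input $(\pi,z,d)\in\Pi\times\mathcal U\times\{0,1\}^L$. It draws $U\sim\pi$ and outputs $U+z$. Independently, it transmits $d$ as a packet with bonus $H(\pi)$. The bonus offsets the noise in the first output. Indeed, with $\kappa=\log|\mathcal U|+L/2$, Lemma 2 gives for any input law
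$$
I(A;B)\le\big[\log|\mathcal U|-\mathbb EH(\pi)\big]+\big[L/2+\mathbb EH(\pi)+\eta_L\big]=\kappa+\eta_L. \tag{18}
$$

Let $\Theta=(Z^n,D^n)$ be uniform. In round $i$, send $(\pi_i,Z_i,D_i)$ with $\pi_i=P(\cdot|U^{i-1},S^{i-1},Y^{i-1})$. Recover $U_i$ from the feedback, and send $X_i=U_i(S_{i-1})$. Then $(U^n,S^n,Y^n)$ has the maximizing law and is independent of $\Theta$. Hence
$$
\begin{aligned}
I(\Theta;B^n,Y^n)&\overset{(a)}\ge I(Z^n;U^n+Z^n,Y^n)+\sum_iI(D_i;\hat D_i)\\
&\overset{(b)}=n\kappa-H(U^n|Y^n)+\sum_iH(U_i|U^{i-1},S^{i-1},Y^{i-1})\\
&\overset{(c)}=n\kappa+C_n^*,
\end{aligned}
$$
where

- (a) uses the independence of $Z^n,D_1,\dots,D_n$;
- (b) uses Lemma 2 and the uniformity of $Z^n$;
- (c) is (16).

By Lemma 1 and (18),
$$
C(V\triangleright W)-C(V)\ge\frac{C_n^*-c\kappa-c-1}{n+c}-\eta_L.
$$
The channel $V$ depends on $n$, but $c$, $\kappa$ and $\eta_L$ do not. Letting $n\to\infty$ and then $L\to\infty$ shows that the supremum is at least $\limsup_nC_n^*/n$. Together with the converse, this also proves that the limit exists. ∎

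## VII. Conclusions

Beside a strongly connected FSC with feedback and causal SI, a DMC can be worth more than its capacity. For alternating use, its largest worth is its one-shot simulation cost, and any two DMCs are compared by the single-letter formula (2). The same DMCs are always additive under both timings.

Two questions remain open for parallel use. We have no single-letter expression for $\Omega(V)$, even for the BSC. We have also determined the supremum over side channels only for unifilar FSCs and for i.i.d. states with LA.

## Appendix A: Proof of Lemma 1

Since $M$ is independent of $S_0$, Fano's inequality gives $nR\le I(M;B^n,Y^n|S_0)+o(n)\le J_n+o(n)$ for every achievable rate $R$. Thus $C\le\liminf_n J_n/n$.

For achievability, the encoder can steer the channel to any target state. In each state, it chooses an input that advances along a shortest path to the target with positive probability. The hitting times have uniformly geometric tails. Let $c$ be an integer larger than all their means.

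Fix a scheme with initial state $s_0$, output $O=(B^n,Y^n)$ and $I(\Theta;O)=J$. Draw codewords $\theta^k(m)$ with i.i.d. entries distributed as $\Theta$. For $j=1,\dots,k$, the encoder steers to $s_0$ and then runs the scheme with $\theta_j(m)$. The resulting pairs $(\Theta_j,O_j)$ are i.i.d. With probability tending to one as $k\to\infty$, all runs finish within $k(n+c)$ rounds.

The decoder tries every vector of steering times with sum at most $kc$. There are $\binom{kc+k}{k}\le2^{k(c+1)}$ of them. It seeks a unique message for which some such vector gives
$$
\sum_j\log\frac{P(o_j|\theta_j(m))}{P(o_j)}>k(J-\epsilon),
$$
ignoring vectors with some $P(o_j)=0$. The true message passes with probability tending to one. By Markov's inequality, each pair of a false message and a vector passes with probability at most $2^{-k(J-\epsilon)}$. Thus $C\ge(J-c-1-2\epsilon)/(n+c)$, which proves both claims. ∎

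## Appendix B: Proofs of Corollaries 1 and 2

The supremum in Corollary 1 is Theorem 1 with trivial $\tilde V$. The infimum follows from (1), with equality for trivial $W$. Inequality (7) is the first bound quoted in Section II-C.

For binary input, $H(T(A)|T)=H(A)\Pr(T(0)\ne T(1))$. Exact distributions are the couplings of $V(\cdot|0)$ and $V(\cdot|1)$. The least disagreement probability is their total variation distance $\tau$, so $K(V)=\tau$.

If $K(V)=C(V)$, then (1) and Corollary 1 give both additivity statements. If $K(V)>C(V)$, Theorem 2 with $N=1$ gives $\Omega(V)>C(V)$, and by (1) both statements fail.

Finally, let the input be binary with $\Pr(A=0)=\alpha\in(0,1)$, and let $\varphi(u,v)=(u+v)H(u/(u+v))$. This function is nondecreasing in each argument, and strictly increasing when the other argument is positive. Hence
$$
H(A|B)=\sum_b\varphi\big(\alpha V(b|0),\bar\alpha V(b|1)\big)\ge H(\alpha)\sum_b\min_aV(b|a)=\bar\tau H(\alpha),
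$$
with equality exactly for erasure channels. Thus $I(A;B)\le\tau H(\alpha)$, and $C(V)=\tau$ exactly for those channels. ∎

## Appendix C: Proof of Corollary 3

The upper bound is the GP converse, which remains valid with feedback [16]. Number the $2n$ transmissions of alternating use by $j$. Let $O_j$ be the output and $\Xi_j$ the i.i.d. state governing transmission $j$, taken constant on the side channel. With $U_j=(M,O^{j-1},\Xi_{j+1}^{2n})$, the Csiszár sum identity gives
$$
I(M;O^{2n})\le\sum_j\big[I(U_j;O_j)-I(U_j;\Xi_j)\big].
$$
The output $O_j$ is independent of $U_j$ given the input and state of transmission $j$. Each term is therefore at most $C(V)$ or $C_{\mathrm{GP}}$, according to the channel used. By (1), the bound covers both timings.

For the lower bound, let $P(u|s)$ and $x=f(u,s)$ achieve $C_{\mathrm{GP}}$. Use the side channel of Section VI-E on this auxiliary alphabet, with $\Pi=\{P(\cdot|s)\}_s$. For each state symbol $S$, send $(P(\cdot|S),Z,D)$, recover $U$, and send $f(U,S)$ when $S$ governs the channel. In alternating use both transmissions occur in one round. In parallel use with $l\ge1$, the first occurs one round earlier.

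This creates a DMC from $(Z,D)$ to $(U+Z,\hat D,Y)$. Under uniform inputs, its mutual information is at least
$$
\kappa-H(U|Y)+H(U|S)=\kappa+C_{\mathrm{GP}}\ge C(V)+C_{\mathrm{GP}}-\eta_L,
$$
where the inequality is (18). Let $L\to\infty$. ∎
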